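# Learning with Multiple Correct Answers: The Computational Price of Unknown Mistakes

Claude

*Autonomous unpublished manuscript*

## Abstract

In online learning with multiple correct answers, the learner sees one valid label after each prediction, and it may or may not be told whether its own prediction was valid. Pour, Mansouri and Ben-David characterized the optimal number of mistakes in both cases. We ask whether these optima can be reached efficiently when the hypothesis class $\mathcal H$ is given as a table. If mistakes are reported, every class that is learnable with one mistake is learnable with one mistake in polynomial time. If they are not, then every polynomial-time learner, even a randomized one, makes $\Omega(\log|\mathcal H|)$ mistakes on some one-mistake classes with a constant number of labels, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$. This matches, up to a constant factor, the bound that an efficient learner attains on all classes. A deterministic polynomial-time learner with any constant mistake bound on one-mistake classes exists if and only if $\mathsf P=\mathsf{PSPACE}$. We also show that computing the mistake-unknown Littlestone dimension is $\mathsf{PSPACE}$-complete, and that it is $\mathsf{NP}$-hard to tell whether it is at most $1$ or at least $(1-\varepsilon)\log_2|\mathcal H|$.

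## 1 Introduction

When a question has many acceptable answers, seeing one of them does not tell a learner whether its own answer was acceptable. A language model trained on demonstrated completions is in this position, unless a user or a verifier also judges its output. Pour, Mansouri and Ben-David [PMB26] model such tasks by a class $\mathcal H$ of functions $h:\mathcal X\to 2^{\mathcal Y}$, where $h(x)$ is the set of correct answers to $x$. Two of their feedback models differ by a single bit:

- *Mistake-unknown feedback*: after predicting, the learner is shown one correct label.
- *Mistake-known feedback*: the learner is also told whether its prediction was correct.

They identify the optimal realizable mistake bounds with two tree dimensions, $\mathrm{LD_U}$ and $\mathrm{LD_K}$ respectively, and give an optimal algorithm for each model. The dimensions satisfy
$$\mathrm{LD_K}(\mathcal H)\le \mathrm{LD_U}(\mathcal H)\le\log_2|\mathcal H|,$$
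where the last inequality comes from a simple weighting algorithm of Joshi et al. [JLB+25]. They also show that the two dimensions vanish together. Hence the dimensions are equal whenever $\mathrm{LD_U}(\mathcal H)\le1$, and on such classes the extra bit saves no mistakes.

In this work we ask whether it saves computation. We give the learner the whole class as a table and allow it time polynomial in the size of that table, so it can inspect every hypothesis on every instance. The answer is summarized below. The first two rows give worst-case mistake bounds over classes with $\mathrm{LD_U}\le 1$.

| | Mistake-known | Mistake-unknown |
|---|---|---|
| Unlimited computation | $1$ | $1$ |
| Polynomial time | $1$ | $\Theta(\log\lvert\mathcal H\rvert)$, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$ |
| Deciding whether the dimension is at most $1$ | in $\mathsf P$ | $\mathsf{PSPACE}$-complete |

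**Our Contributions.** We prove hardness both for learning and for computing the dimension.

- **Efficient learning.**
  - **Randomized learners.** Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, no efficient learner has mistake bound $(\frac18-\varepsilon)\log_2|\mathcal H|+O(1)$ on all classes with $\mathrm{LD_U}\le1$, even when the number of labels is an absolute constant (Theorem 10). *The promise that one mistake suffices therefore improves on the algorithm of [JLB+25] by at most a constant factor.*
  - **Deterministic learners.** For each constant $k\ge1$, an efficient deterministic learner with at most $k$ mistakes on all classes with $\mathrm{LD_U}\le1$ exists if and only if $\mathsf P=\mathsf{PSPACE}$ (Corollary 8).
- **Computing the dimension.**
  - **Constant gaps.** Computing $\mathrm{LD_U}$ is $\mathsf{PSPACE}$-complete, and approximating it within any constant factor is $\mathsf{PSPACE}$-hard (Theorem 6).
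  - **The largest possible gap.** It is $\mathsf{NP}$-hard to distinguish $\mathrm{LD_U}\le1$ from $\mathrm{LD_U}\ge(1-\varepsilon)\log_2|\mathcal H|$ (Theorem 9). *This is tight, including the leading constant.*

**Remark.** These phenomena require multiple correct answers. For a single-label class the demonstration reveals the mistake bit, and both dimensions equal the Littlestone dimension [Lit88]. That dimension is computable in quasi-polynomial time, and in polynomial time when it is bounded.

### 1.1 Related Works

Learning from correct demonstrations was studied for finite classes in [JLB+25] and for general classes in [PMB26]. Shao et al. [SFLT26] give a horizon-dependent dimension for a closely related protocol. Raman et al. [RST24] study set-valued feedback, and Hanneke et al. [HMP+26] study the PAC setting. To our knowledge, the complexity of $\mathrm{LD_U}$, and of attaining it, has not been considered.

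The closest results concern the ordinary Littlestone dimension of a class given as a table. Frances and Litman [FL98] proved that computing it is $\mathsf{LOGNP}$-hard. Following [MR17], Manurangsi [Man23] ruled out polynomial-time approximation within a sublogarithmic factor under the Gap Exponential Time Hypothesis. These lower bounds carry over to $\mathrm{LD_U}$, but they cannot give $\mathsf{NP}$-hardness unless $\mathsf{NP}$ has quasi-polynomial algorithms, and they say nothing about bounded dimension. Moreover, as [Man23] points out, hardness of approximating the dimension does not answer the question of [FL98] of whether an efficient learner can be approximately optimal. Theorem 10 answers the mistake-unknown version of that question.

Stronger hardness is known when the class is not given as a table. The Littlestone dimension of a class described by a circuit is $\mathsf{PSPACE}$-complete [Sch00]. Blanc et al. [BKST25] derive tradeoffs between time and mistakes from $\mathsf{NP}$-hardness, and Li et al. [LHS+26] prove a random-oracle lower bound for mistake-bounded language generation.

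Our proofs use the clique graphs of [FGL+96] and the online matching argument of [FFP88]. As in [Man23], the reduction for Theorem 9 makes the adversary exhibit a dense subgraph. The tree in Theorem 10 resembles the load-balancing lower bound of [ANR95]. The last step of that proof follows Ko's idea that selecting the satisfiable member of a pair yields small circuits [Ko83], using the minimax technique of [LY94]. The gap amplification in Theorem 6 is combinatorial, in the spirit of [BK22].

## 2 Learning Setup

Let $\mathcal X$ and $\mathcal Y$ be finite, and let $\mathcal H$ be a class of functions $h:\mathcal X\to2^{\mathcal Y}\setminus\{\emptyset\}$. The class is given as a table of $\|\mathcal H\|:=|\mathcal H||\mathcal X||\mathcal Y|$ bits. In round $t$ the learner receives $x_t$, predicts $\hat y_t$, and sees a *demonstration* $y_t$. A sequence $(x_t,y_t)_{t\le T}$ is *consistent* with $h$ if $y_t\in h(x_t)$ for all $t$. Feedback is mistake-unknown unless stated otherwise.

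**Definition 1 (Mistake Bound).** The mistake bound of a possibly randomized learner $\mathcal A$ is
$$\mathrm M_{\mathcal A}(\mathcal H):=\sup\ \mathbb E\sum_{t=1}^T\mathbb 1[\hat y_t\notin h(x_t)],$$
where the supremum is over $h\in\mathcal H$ and finite sequences consistent with $h$.

By [PMB26], $\mathrm{LD_U}(\mathcal H)$ is the least mistake bound of a deterministic learner. The same holds for $\mathrm{LD_K}(\mathcal H)$ when the learner also receives the bits $\mathbb 1[\hat y_t\notin h(x_t)]$. The reader may take these as the definitions.

**Definition 2 (Efficient Learner).** A learner is *efficient* if it is a single algorithm that computes $\hat y_t$ from the table of $\mathcal H$, the history and $x_t$, in time polynomial in $\|\mathcal H\|$ and $t$.

**Notations.** A label $y$ is *wrong* for $h$ at $x$ if $y\notin h(x)$. A prediction *charges* every hypothesis for which it is wrong. A demonstration *eliminates* every hypothesis for which it is wrong, and a hypothesis *survives* until it is eliminated. The learner's predictions do not depend on which survivor is the target. So $\mathrm M_{\mathcal A}(\mathcal H)\le B$ holds exactly when, on every sequence, *every* survivor has at most $B$ charges in expectation. For a string $\beta$ we write $\beta_{<j}:=\beta_1\cdots\beta_{j-1}$.

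**Example 3.** Take hypotheses $h_1,\dots,h_N$ with $N=2^k\ge2$, labels $\{0,1\}$, and an instance $(i,j)$ for each $i\ne j$. At $(i,j)$, label $0$ is wrong only for $h_i$ and label $1$ is wrong only for $h_j$. A reported mistake identifies the target, so $\mathrm{LD_K}=1$. Without the bit, the adversary runs a knockout tournament and always demonstrates the label that was not predicted. The winner has $k$ charges, so $\mathrm{LD_U}=k$.

The characterization in [PMB26] is stated as $\min(\mathrm{LD_U},T)$ for every horizon $T$. The example shows that short horizons can give less, since forcing $T$ mistakes in $T$ rounds requires $T\le\mathrm{LD_K}$. We use only the horizon-free form.

### 2.1 Upper Bounds

The following facts are the benchmarks for our lower bounds. The proofs appear in Appendix A.

**Proposition 4.**

1. [JLB+25] There is an efficient deterministic learner with mistake bound $\log_2|\mathcal H|$.
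2. The value $\mathrm{LD_K}(\mathcal H)$, and each prediction of an optimal mistake-known learner, can be computed in time $\|\mathcal H\|^{O(\mathrm{LD_K}(\mathcal H)+1)}$.
3. The value $\mathrm{LD_U}(\mathcal H)$, and each prediction of an optimal mistake-unknown learner, can be computed in polynomial space. Every deterministic learner can be forced to make $\mathrm{LD_U}(\mathcal H)$ mistakes within $|\mathcal H|$ rounds.

## 3 Guarded Classes

The adversary may present instances in any order, but our reductions need it to follow rules. In this section we enforce such rules with two extra labels. If the adversary breaks a rule, the learner can pass at no cost. Otherwise, passing charges a surviving hypothesis, so the learner can pass only rarely.

Let $\mathcal H_0$ be a class over $\mathcal X$ with label set $\mathcal Y_0$. Suppose that $\mathcal X$ is partitioned into *groups*, and write $\gamma(x)$ for the group of $x$. Suppose also that we are given an irreflexive relation "*blocks*" on the groups. A sequence of instances is *admissible* if there are no $s<t$ such that $\gamma(x_s)$ blocks $\gamma(x_t)$.

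The *guarded class* $\mathcal H$ has label set $\mathcal Y=\mathcal Y_0\cup\{\mathsf{pass},\mathsf{stop}\}$. It contains each $h\in\mathcal H_0$, with $\mathsf{pass}$ added to all of its sets. It also contains one *guard* $g_\gamma$ for each group $\gamma$:
$$g_\gamma(x)=\begin{cases}\{\mathsf{stop}\}&\text{if }\gamma(x)\text{ blocks }\gamma,\\ \mathcal Y\setminus\{\mathsf{pass}\}&\text{if }\gamma(x)=\gamma,\\ \mathcal Y&\text{otherwise.}\end{cases}$$

**Lemma 5.**

1. Suppose that some online rule, seeing only the instances, assigns labels from $\mathcal Y_0$ to every admissible sequence of distinct instances so that each $h\in\mathcal H_0$ is charged at most once. Then $\mathrm{LD_U}(\mathcal H)\le1$.
2. Consider an admissible sequence with demonstrations in $\mathcal Y_0$ that is consistent with some $h\in\mathcal H_0$, and a group $\gamma$ that appears in it. Both $h$ and $g_\gamma$ survive through the last round in which $\gamma$ appears, and every prediction outside $\mathcal Y_0$ on an instance of $\gamma$ charges one of them. In particular, a learner with mistake bound $B$ makes at most $2B$ such predictions in expectation.

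*Proof.* For part 1, the learner uses the first of the following cases that applies to the current instance $x$.

- (a) If $\mathsf{stop}$ has been demonstrated, predict $\mathsf{stop}$.
- (b) If $x$ has appeared before, repeat its earlier demonstration.
- (c) If the group of an earlier instance blocks $\gamma(x)$, predict $\mathsf{pass}$.
- (d) Otherwise, give $x$ to the rule and predict the label it returns.

Case (b) charges no survivor. Neither does case (a), because only guards survive a demonstration of $\mathsf{stop}$, and this label is always correct for them. The instances given to the rule are distinct and admissible, and $\mathsf{pass}$ is always correct for members of $\mathcal H_0$. Thus a surviving member of $\mathcal H_0$ has at most one charge.

It remains to consider the guards. In case (c), the guard $g_{\gamma(x)}$ has already been eliminated. So in cases (c) and (d) a surviving guard $g$ is charged only if $g(x)=\{\mathsf{stop}\}$. It is then eliminated in the same round, unless this is the first round in which $\mathsf{stop}$ is demonstrated. Hence a surviving guard also has at most one charge.

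For part 2, admissibility and irreflexivity give $g_\gamma(x_s)\supseteq\mathcal Y_0$ in every round $s$ up to the last appearance of $\gamma$. On an instance of $\gamma$, predicting $\mathsf{pass}$ charges $g_\gamma$ and predicting $\mathsf{stop}$ charges $h$. ∎

## 4 The Complexity of Constant Mistake Bounds

**Theorem 6.** For every fixed $k\ge2$, it is $\mathsf{PSPACE}$-hard to distinguish $\mathrm{LD_U}(\mathcal H)\le1$ from $\mathrm{LD_U}(\mathcal H)\ge k$, even with $2\cdot7^{\lceil\log_2k\rceil}+2$ labels. In particular, deciding whether $\mathrm{LD_U}(\mathcal H)\le1$ is $\mathsf{PSPACE}$-complete for classes with 16 labels.

We first describe the idea. The learner's predictions are statements about a play of a quantified formula, and a hypothesis lists $k$ statements that contradict one another in pairs. If the formula is true, the learner never has to contradict itself. If it is false, the adversary can extract one contradiction. To obtain more, each instance is a decision tree of questions, so that a separate interrogation runs below every possible answer. Each level of nesting doubles the number of pairwise contradictory statements.

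*Proof.* We may assume that $k=2^D$. Let $\Phi=Q_1z_1\cdots Q_nz_n\,\psi$ be a quantified formula with $\psi$ in 3-CNF. Deciding its truth is $\mathsf{PSPACE}$-complete [SM73].

**Questions.** Put $r_0=0$ and $r_{j+1}=1+7(n+1)r_j$. Take $r_D$ disjoint copies of the variables, called *runs*, and write $z_{\rho,i}$ for variable $i$ of run $\rho$. Each run has the following questions.

- For existential $z_i$, the question $(\rho,i)$ has position $i$. Its answers are $z_{\rho,i}=0$ and $z_{\rho,i}=1$.
- For universal $z_i$ and $b\in\{0,1\}$, the *universal question* $(\rho,i,b)$ has position $i$. Its only answer is $z_{\rho,i}=b$.
- For a clause $C$, the question $(\rho,C)$ has position $n+1$. Its answers are the satisfying assignments to the variables of $C$ in run $\rho$.

By repeating answers, we give each question a list of exactly seven. A question $q$ *precludes* a question $q'\ne q$ if they belong to the same run, $q'$ is universal, and the position of $q$ is at least that of $q'$.

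A *tree* is a complete 7-ary tree with a question at each internal node. The $a$-th edge below a node carries the $a$-th answer to its question. A tree $\tau$ *blocks* $\tau'$ if some question of $\tau$ precludes some question of $\tau'$. A *response* is a tree together with one of its leaves, and it *asserts* the answers on the path to that leaf. Two responses *clash* if they assert opposite values for some variable.

**The class.** The groups are the trees of depth $D$ that do not block themselves. Group $\tau$ consists of the instances $(\tau,\ell)$ for $\ell\in[2k-1]$. Let $\mathcal Y_0=[7]^D\times\{0,1\}$. The label $(\lambda,b)$ at the instance $(\tau,\ell)$ stands for the response $(\tau,\lambda)$.

For every set $F$ of $k$ instance–label pairs with distinct instances and pairwise clashing responses, $\mathcal H_0$ contains the hypothesis
$$h_F(x)=\{y\in\mathcal Y_0:(x,y)\notin F\}.$$
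It also contains $h_\emptyset\equiv\mathcal Y_0$. Let $\mathcal H$ be the guarded class. For fixed $D$, its table can be written in polynomial time.

**If $\Phi$ is true.** Fix a winning strategy for the existential player. We give a rule for Lemma 5(1). For each run, it maintains an assignment to an initial segment of the variables. Given a tree, it walks down from the root, answering the questions it meets. At a question of position $i$, it first extends the assignment of that run, if necessary, through variable $\min(i,n)$. Existential variables are set by the strategy. A universal variable $z_{\rho,j}$ is set to $b$ if the current question is $(\rho,j,b)$, and to $0$ otherwise. The rule then follows an edge that agrees with the assignment. On reaching leaf $\lambda$, it predicts $(\lambda,0)$.

On an admissible sequence such an edge always exists. This is clear for existential variables, and it holds for clauses because the strategy is winning. For a universal question $(\rho,i,b)$, the variable $z_{\rho,i}$ was set at the current question or an earlier one, of position at least $i$. That question does not preclude $(\rho,i,b)$, so it equals $(\rho,i,b)$, and the value is $b$.

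All responses of the rule agree with a single assignment, so no two of them clash. Each $h_F$ is therefore charged at most once, and $\mathrm{LD_U}(\mathcal H)\le1$.

**If $\Phi$ is false.** We use the following claim.

**Claim 7.** For each $j\le D$ and any $r_j$ runs, there is an adaptive procedure that submits at most $(7(n+1))^j$ distinct trees of depth $j$ over these runs, and receives one leaf of each. No submitted tree blocks itself or a later one. Whatever leaves are returned, some $2^j$ of the responses clash in pairs.

*Proof of the claim.* For $j=0$, submit the tree consisting of a single leaf. For the step from $j$ to $j+1$, reserve one run $\rho$.

To *ask* a question $q$ of this run, start seven copies of the depth-$j$ procedure on disjoint sets of unused runs. Repeatedly submit the tree with root $q$ whose $a$-th subtree is the pending tree of copy $a$. Hand the returned leaf to the copy in whose subtree it lies, and leave the other copies waiting. Stop as soon as some copy $a$ finishes, and record the $a$-th answer as the reply to $q$. This produces a set $S_q$ of $2^j$ pairwise clashing responses, all of which assert the recorded reply.

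Ask one question at each of the positions $1,\dots,n$, in order. Choose the universal questions by a winning strategy of the universal player against the recorded replies. The recorded assignment falsifies some clause $C$. Finally, ask $q'=(\rho,C)$. Its reply satisfies $C$, so it contradicts the reply to an earlier question $q$. Thus $S_q\cup S_{q'}$ consists of $2^{j+1}$ pairwise clashing responses.

We used $7(n+1)$ copies, which gives the stated numbers of runs and trees. Two submissions with the same root differ because some copy has advanced between them. Questions of different runs never preclude each other. The questions of run $\rho$ appear in increasing order of position, and the trees of each copy appear in their original order, in both cases with possible consecutive repetitions. Hence no tree blocks itself or a later one. ∎

Run the procedure of depth $D$ against any deterministic learner. To submit $\tau$, present $(\tau,1),(\tau,2),\dots$ until the learner predicts some $(\lambda,b)\in\mathcal Y_0$. Then demonstrate $(\lambda,1-b)$ and return $\lambda$ to the procedure. In all other rounds, demonstrate an arbitrary label of $\mathcal Y_0$. This sequence is admissible and consistent with $h_\emptyset$.

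If all $2k-1$ instances of some group receive predictions outside $\mathcal Y_0$, then Lemma 5(2) gives a survivor with $k$ charges. Otherwise the procedure finishes, and the $k$ clashing responses come from a set $F$ of instance–prediction pairs. Each of these instances was presented once, with a demonstration different from the prediction. So $h_F$ survives with $k$ charges. In both cases $\mathrm{LD_U}(\mathcal H)\ge k$.

Membership in $\mathsf{PSPACE}$ is Proposition 4(3). ∎

**Corollary 8.** Fix $k\ge1$. There is an efficient deterministic learner with $\mathrm M_{\mathcal A}(\mathcal H)\le k$ on all classes with $\mathrm{LD_U}(\mathcal H)\le1$ if and only if $\mathsf P=\mathsf{PSPACE}$.

*Proof.* If $\mathsf P=\mathsf{PSPACE}$, use Proposition 4(3). Conversely, let $\mathcal A$ be such a learner, and build the class above with $2^D>k$. By Proposition 4(3), $\Phi$ is false exactly when some sequence of length at most $|\mathcal H|$ makes $\mathcal A$ charge a survivor more than $k$ times. Such a sequence can be checked in polynomial time, so $\mathsf{PSPACE}=\mathsf{NP}$.

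Now suppose that all quantifiers of $\Phi$ are existential. The adversary above then needs no universal strategy and runs in polynomial time. Simulate it against $\mathcal A$, halting if it cannot continue. If $\psi$ is unsatisfiable, at some point a survivor has more than $k$ charges. If $\psi$ is satisfiable, this never happens. Hence $\mathsf P=\mathsf{NP}$ as well. ∎

**Remark.** The trees that define $\mathrm{LD_U}$ in [PMB26] may be much deeper than the number of mistakes they force. Theorem 6 limits any attempt to simplify them. Suppose that a parameter $d$ satisfies $f(\mathrm{LD_U})\le d\le g(\mathrm{LD_U})$ for nondecreasing unbounded functions $f,g$. Unless $\mathsf{NP}=\mathsf{PSPACE}$, the statement $d>g(1)$ has no efficiently checkable witnesses of polynomial size.

## 5 Logarithmic Lower Bounds

We now widen the gap to its largest possible value and extend the hardness of learning to randomized learners.

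**Theorem 9.** For every $\varepsilon\in(0,1)$, it is $\mathsf{NP}$-hard to distinguish $\mathrm{LD_U}(\mathcal H)\le1$ from $\mathrm{LD_U}(\mathcal H)\ge(1-\varepsilon)\log_2|\mathcal H|$. Under randomized reductions, this holds even when $|\mathcal Y|$ is an absolute constant.

**Theorem 10.** There is an absolute constant $K$ such that the following holds for every $\varepsilon\in(0,\frac18)$. Suppose that an efficient randomized learner $\mathcal A$ satisfies
$$\mathrm M_{\mathcal A}(\mathcal H)\le\left(\tfrac18-\varepsilon\right)\log_2|\mathcal H|+O(1)$$
on all classes with $\mathrm{LD_U}(\mathcal H)\le1$ and $|\mathcal Y|\le K$. Then $\mathsf{NP}\subseteq\mathsf{P/poly}$.

### 5.1 Hiding Instances Behind Formulas

Both theorems rest on one construction. We attach a formula to each instance of a base class, and arrange that the instance is useful to the adversary only if the formula is satisfiable. To do so, we give the learner a pool of spare hypotheses that it may charge instead of answering. If the formula is unsatisfiable, the guards allow so few presentations that the learner can charge a different spare each time. If it is satisfiable, the adversary can make far more presentations than the pool can absorb.

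We use the following standard form of the PCP theorem.

**Lemma 11 ([FGL+96, ALM+98]).** There are polynomially bounded functions $R=R(n)\ge n$ and $W=W(n)$, and a $\mathrm{poly}(n)$-time algorithm that maps each CNF formula $\varphi$ of length at most $n$ to a graph $G_\varphi$ on $[R]\times[W]$, with these properties:

- Vertices with the same first coordinate are nonadjacent.
- If $\varphi$ is satisfiable, then $G_\varphi$ has a clique of size $R$.
- If $\varphi$ is unsatisfiable, then every clique has size at most $R/n$.

This is the consistency graph of a verifier with perfect completeness, $O(\log n)$ random bits and queries, and soundness error $1/n$. Such a verifier is obtained by repetition along an expander walk (see also [AFWZ95]).

Put $L=\lfloor\sqrt n\rfloor$, $I=[R]\times[W]\times[L]$ and $s=\lfloor RL/n\rfloor$. Call a map $\Lambda:I\times[\Delta]\to[R]$ *good* if there is an online rule that receives up to $s$ distinct elements $v\in I$ and picks an index $j_v$ for each, so that the values $\Lambda(v,j_v)$ are distinct. The map $\Lambda(v,j)=j$ with $\Delta=R$ is clearly good. The next lemma, proved in Appendix B, is needed only to keep the number of labels constant.

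**Lemma 12.** There is an absolute constant $\Delta_0$ such that, for $n\ge256$, a uniformly random map with $\Delta=\Delta_0$ is good with probability at least $1-2/n$.

**The masked class.** Let $\mathcal C$ be a class with domain $\mathcal U$ and label set $\mathcal Z$, where $|\mathcal U|\le|\mathcal C|$. Let $(\varphi_u)_{u\in\mathcal U}$ be formulas of length at most $n$, and fix a map $\Lambda$.

The instances are the tuples $(u,r,w,\ell)\in\mathcal U\times I$. Such an instance has group $(u,r,w)$ and belongs to *copy* $\kappa=(r,\ell)$. Group $(u,r,w)$ blocks $(u,r',w')$ if $(r,w)$ and $(r',w')$ are distinct nonadjacent vertices of $G_{\varphi_u}$. Groups with different $u$ do not block each other.

Let $\mathcal Y_0=\mathcal Z\cup\{\sigma_1,\dots,\sigma_\Delta\}$. The class $\mathcal H_0$ has two kinds of hypotheses, which we specify by listing all of their wrong labels.

- For $c\in\mathcal C$ and each copy $\kappa$, there is a hypothesis $h_{c,\kappa}$. At an instance $(u,r,w,\ell)$ of copy $\kappa$, the labels in $\mathcal Z\setminus c(u)$ are wrong for it.
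- For $u\in\mathcal U$ and $p\in[R]$, there is a *spare* $f_{u,p}$. At an instance $(u,v)$ with $v\in I$, the labels $\sigma_j$ with $\Lambda(v,j)=p$ are wrong for it.

The *masked class* $\mathcal H$ is the guarded class of $\mathcal H_0$. Its table is computable in polynomial time from $\mathcal C$, the formulas and $\Lambda$. It has $|\mathcal Z|+\Delta+2$ labels, and for an absolute constant $c_0$,
$$|\mathcal H|\le|\mathcal C|RL+|\mathcal U|R+|\mathcal U|RW\le|\mathcal C|\,n^{c_0}.\tag{5.1}$$

Let $\mathcal U_{\rm sat}$ be the set of $u$ for which $\varphi_u$ is satisfiable. For such $u$, let $\{(r,w_r):r\in[R]\}$ be the lexicographically first $R$-clique of $G_{\varphi_u}$. The *sweep* of $u$ presents the $RL$ instances $(u,r,w_r,\ell)$ in lexicographic order. It visits each copy exactly once.

**Lemma 13.**

1. Suppose that $\Lambda$ is good, and that there is a map $\pi:\mathcal U_{\rm sat}\to\mathcal Z$ such that each $c\in\mathcal C$ has $\pi(u)\notin c(u)$ for at most one $u\in\mathcal U_{\rm sat}$. Then $\mathrm{LD_U}(\mathcal H)\le1$.
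2. Present the sweeps of distinct elements of $\mathcal U_{\rm sat}$, with any demonstrations in $\mathcal Z$. In each sweep, a learner with mistake bound $B$ makes at most $3BR$ predictions outside $\mathcal Z$ in expectation.

*Proof.* For part 1 we give a rule for Lemma 5(1). In an admissible sequence of distinct instances, the vertices that appear with a given $u$ form a clique of $G_{\varphi_u}$.

If $u\in\mathcal U_{\rm sat}$, the rule predicts $\pi(u)$. A clique has at most one vertex for each $r$, so each copy meets $u$ at most once. These predictions therefore charge each $h_{c,\kappa}$ at most once in total, and they charge no spare.

If $u\notin\mathcal U_{\rm sat}$, at most $s$ instances $(u,v)$ appear. The rule runs the online rule for $\Lambda$ separately for each such $u$, and predicts $\sigma_{j_v}$. These predictions charge each spare at most once, and they charge no $h_{c,\kappa}$.

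For part 2, the sequence is admissible and all spares survive it. A sweep has $R$ groups, so by Lemma 5(2) it contains at most $2BR$ predictions outside $\mathcal Y_0$ in expectation. Each prediction $\sigma_j$ in the sweep of $u$ charges one of the $R$ spares $f_{u,p}$, so there are at most $BR$ of these in expectation. ∎

### 5.2 Approximating the Dimension

*Proof of Theorem 9.* Let $\varphi$ have length $n$, and put $k=\lceil(c_0/\varepsilon)\log_2n\rceil$. We may assume that $n\ge256$ and $L>3k^2$. Let $\mathcal C$ consist of all $2^k$ single-label functions from $\mathcal U=[k]$ to $\mathcal Z=\{0,1\}$, and set $\varphi_u=\varphi$ for every $u$. Form the masked class with $\Delta=R$ and $\Lambda(v,j)=j$.

If $\varphi$ is unsatisfiable, then $\mathcal U_{\rm sat}$ is empty and Lemma 13(1) gives $\mathrm{LD_U}(\mathcal H)\le1$.

Suppose that $\varphi$ is satisfiable and that some deterministic learner has mistake bound less than $k$. Present all $k$ sweeps. When the learner predicts a bit, demonstrate the opposite bit, and otherwise demonstrate $0$. By Lemma 13(2), at most $3k^2R<RL$ predictions lie outside $\mathcal Z$. So on some copy $\kappa$, all $k$ predictions are bits. Let $c$ be the function given by the demonstrations on that copy. Then $h_{c,\kappa}$ survives with $k$ charges, a contradiction.

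Thus $\mathrm{LD_U}(\mathcal H)\ge k$. By (5.1) we have $\log_2|\mathcal H|\le(1+\varepsilon)k$, so $k\ge(1-\varepsilon)\log_2|\mathcal H|$. Choosing $\Lambda$ at random as in Lemma 12 gives a randomized reduction with $\Delta_0+4$ labels. ∎

### 5.3 Efficient Learning under Mistake-Unknown Feedback

In the previous proof it is the adversary who must solve a hard problem. We now shift that burden to the learner. The base class is a binary tree in which only one path consists of satisfiable formulas. At each node of the path, a prediction charges hypotheses below one of the two children. Charging the unsatisfiable child is harmless, because the adversary cannot continue there. A learner that makes few mistakes must therefore tend to choose the unsatisfiable child.

*Proof of Theorem 10.* Let $K=\Delta_0+6$. We construct polynomial-size circuits for satisfiability of CNF formulas of length $m$, for all large $m$. Put $n=m^2$ and $k=\lceil(c_0/\varepsilon)\log_2n\rceil$, and fix a good map $\Lambda$ with $\Delta=\Delta_0$.

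**The class.** Let $\mathcal U$ be the set of binary strings of length less than $k$, and let $\mathcal Z=\{0,1\}^2$. The base class consists of the hypotheses $c_{\alpha,\xi}$ for $\alpha,\xi\in\{0,1\}^k$. At the instance $\alpha_{<j}$, for each $j\in[k]$, the label $(\alpha_j,\xi_j)$ is wrong for $c_{\alpha,\xi}$. This hypothesis has no other wrong labels.

Take $k$ pairs $(\psi_{j,0},\psi_{j,1})$ of formulas of length $m$. Suppose that exactly one formula in each pair is satisfiable, and call it $\psi_{j,\beta_j}$. Define
$$\varphi_u=\bigwedge_{j\le|u|}\psi_{j,u_j},$$
where different conjuncts use disjoint variables and the empty conjunction is true. For large $m$ these formulas have length at most $n$. Let $\mathcal H$ be the masked class. It has $K$ labels, and its table can be computed from the pairs in time $\mathrm{poly}(m)$ without knowing $\beta$.

Here $\mathcal U_{\rm sat}=\{\beta_{<j}:j\in[k]\}$. Set $\pi(\beta_{<j})=(1-\beta_j,0)$. This label is wrong for $c_{\alpha,\xi}$ only if $j$ is the first position at which $\alpha$ differs from $\beta$. So $\mathrm{LD_U}(\mathcal H)\le1$ by Lemma 13(1). By (5.1) we have $\log_2|\mathcal H|\le(2+\varepsilon)k$. For large $m$, it follows that
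$$\mathrm M_{\mathcal A}(\mathcal H)\le B:=\left(\tfrac14-\varepsilon\right)k.$$

**The learner favors the unsatisfiable child.** For each copy $\kappa$, draw an independent uniform string $\xi^\kappa\in\{0,1\}^k$. Present the sweeps of $\beta_{<1},\dots,\beta_{<k}$ in order. On copy $\kappa$ of sweep $j$, demonstrate $(0,1-\xi^\kappa_j)$. For each $\kappa$, the hypothesis $h^\kappa:=h_{c,\kappa}$ with $c=c_{\beta,\xi^\kappa}$ survives the whole sequence.

Consider the prediction on a uniformly random copy in sweep $j$. Let $p_j$ be the probability that it lies in $\{\beta_j\}\times\{0,1\}$, and let $q_j$ be the probability that it lies in $\{1-\beta_j\}\times\{0,1\}$.

The prediction on copy $\kappa$ in sweep $j$ is independent of $\xi^\kappa_j$. Hence a prediction in $\{\beta_j\}\times\{0,1\}$ charges $h^\kappa$ with probability $\frac12$. Each $h^\kappa$ has at most $B$ charges in expectation, so averaging over $\kappa$ gives $\sum_jp_j\le2B$. Lemma 13(2) gives $p_j+q_j\ge1-3B/L$. Therefore, for large $m$,
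$$\frac1k\sum_{j=1}^k(q_j-p_j)\ \ge\ 1-\frac{3B}L-\frac{4B}k\ =\ 4\varepsilon-\frac{3B}{L}\ \ge\ 2\varepsilon.\tag{5.2}$$

**A circuit that separates two distributions.** Let $\mathcal D_+$ be any distribution on satisfiable formulas of length $m$, and let $\mathcal D_-$ be any distribution on unsatisfiable ones. Define a random variable $J(\psi_0,\psi_1)$ as follows.

1. Choose $j\in[k]$ and a copy $\kappa$ uniformly, and use $(\psi_0,\psi_1)$ as the $j$-th pair.
2. For each $i\ne j$, independently choose a uniform bit $\beta_i$ and draw $\psi_{i,\beta_i}\sim\mathcal D_+$ and $\psi_{i,1-\beta_i}\sim\mathcal D_-$.
3. Build the masked class, and run $\mathcal A$ on the sequence above up to its prediction on copy $\kappa$ of sweep $j$.
4. Output $1$ if this prediction lies in $\{1\}\times\{0,1\}$, output $-1$ if it lies in $\{0\}\times\{0,1\}$, and output $0$ otherwise.

The instances and demonstrations of the first $j$ sweeps depend only on the first $j-1$ pairs and the random strings $\xi$. *The input $(\psi_0,\psi_1)$ affects only the table handed to $\mathcal A$.* In particular, $J$ is defined for every input pair.

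When $\beta_j=0$, an output of $1$ is the event counted by $q_j$ and an output of $-1$ is the event counted by $p_j$. When $\beta_j=1$, the roles are exchanged. Averaging (5.2) over $k$ pairs drawn as in step 2 therefore gives
$$\mathbb E\,J(\mathcal D_+,\mathcal D_-)-\mathbb E\,J(\mathcal D_-,\mathcal D_+)\ge4\varepsilon,$$
where a distribution in place of an argument denotes an independent draw. Add and subtract $\mathbb E\,J(\mathcal D_-,\mathcal D_-)$. It follows that one of the tests $\psi\mapsto J(\psi,\mathcal D_-)$ and $\psi\mapsto-J(\mathcal D_-,\psi)$ has a mean under $\mathcal D_+$ that exceeds its mean under $\mathcal D_-$ by at least $2\varepsilon$.

Fix all random choices of this test, including the coins of $\mathcal A$, so as to preserve the difference. The sequence shown to $\mathcal A$ is now fixed, and we hard-wire it along with $\Lambda$ and the other formulas. We obtain a circuit $E$ with values in $\{-1,0,1\}$ such that
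$$\mathbb E_{\psi\sim\mathcal D_+}E(\psi)-\mathbb E_{\psi\sim\mathcal D_-}E(\psi)\ge2\varepsilon.\tag{5.3}$$
Its size is bounded by a polynomial in $m$ that does not depend on $\mathcal D_+$ or $\mathcal D_-$.

**A circuit for all formulas.** Consider the finite zero-sum game in which one player picks a circuit $E$ of this size with values in $\{-1,0,1\}$. The other picks a satisfiable formula $\psi$ and an unsatisfiable formula $\psi'$, and the payoff is $E(\psi)-E(\psi')$. A mixed strategy of the second player matters only through its two marginals. By (5.3) and the minimax theorem, some distribution over circuits has expected payoff at least $2\varepsilon$ against every pair.

Under this distribution there is a threshold $\theta$ such that $\mathbb E\,E(\psi)\ge\theta+\varepsilon$ for every satisfiable $\psi$, and $\mathbb E\,E(\psi)\le\theta-\varepsilon$ for every unsatisfiable $\psi$. By Hoeffding's inequality and a union bound over the at most $2^m$ inputs, there are $O(m/\varepsilon^2)$ circuits whose average is within $\varepsilon/2$ of $\mathbb E\,E(\psi)$ on every input. Comparing this average with $\theta$ decides satisfiability. ∎

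The classes in this proof have $\mathrm{LD_K}\le1$. By Proposition 4(2), a learner that is told about its mistakes learns them in polynomial time with at most one mistake.

## 6 Conclusion

We compared the mistake-known and mistake-unknown models on classes where their optimal mistake bounds agree. The mistake bit makes optimal learning easy on these classes. Without it, efficient learners can do no better in order than the general bound of $\log_2|\mathcal H|$, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$. Feedback on the learner's own answers thus has a computational value that the dimensions do not measure.

Several questions remain. The leading constant is tight in Theorem 9, but we have not determined it in Theorem 10. We did not minimize the number of labels, and do not know whether two suffice. Finally, our learners receive the class as input. It would be interesting to know whether Theorem 10 still holds when each class may first be preprocessed, at unlimited cost, into a small circuit.

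## A Missing Proofs from Section 2

*Proof of Proposition 4.*

**Part 1.** Give a survivor with $i$ charges the weight $2^i$, and predict a label $\hat y$ that is correct for the largest total weight. If $y$ is demonstrated, the weight of the survivors that accept $y$ but not $\hat y$ doubles. The weight of those that accept $\hat y$ but not $y$ is at least as large, and it disappears. So the total weight never exceeds $|\mathcal H|$, and no survivor has more than $\log_2|\mathcal H|$ charges.

**Part 2.** For $V\subseteq\mathcal H$, let $V[x,y,\hat y]=\{h\in V:y\in h(x),\ \hat y\notin h(x)\}$, and put $\mathrm{LD_K}(\emptyset)=-1$. The tree definition in [PMB26] says that, for $d\ge0$,
$$\mathrm{LD_K}(V)\ge d+1\iff\exists x\ \forall\hat y\ \exists y:\ \mathrm{LD_K}(V[x,y,\hat y])\ge d.$$
This recursion has branching $|\mathcal X||\mathcal Y|^2$. Testing $d=0,1,\dots$ in turn computes $\mathrm{LD_K}(V)$ within the stated time. The optimal algorithm of [PMB26] needs only polynomially many such values per round.

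**Part 3.** Call $x$ *free* for $V$ if some label is correct at $x$ for all $h\in V$. Write $V_{x,y}=\{h\in V:y\in h(x)\}$. For a count of charges $\mu$, write $\mu_{x,\hat y}(h)=\mu(h)+\mathbb 1[\hat y\notin h(x)]$. For nonempty $V$, define
$$\mathrm{val}(V,\mu)=\max\Big\{\max_{h\in V}\mu(h),\ \ \max_{x\text{ not free}}\ \min_{\hat y}\ \max_{y:\,V_{x,y}\ne\emptyset}\mathrm{val}(V_{x,y},\mu_{x,\hat y})\Big\},$$
omitting the second term if every instance is free. If $x$ is not free, then $V_{x,y}\subsetneq V$. So the recursion has depth at most $|\mathcal H|$ and can be evaluated in polynomial space.

Consider a learner that starts in the state $(\mathcal H,0)$. On a free instance, it predicts a label that is correct for all of $V$ and keeps its state. On any other instance, it predicts a minimizing $\hat y$ and moves to $(V_{x,y},\mu_{x,\hat y})$. The value never increases, the target stays in $V$, and $\mu$ counts its charges. So this learner makes at most $\mathrm{val}(\mathcal H,0)$ mistakes.

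Conversely, an adversary can choose maximizing $x$ and $y$ until the first term attains the maximum. The value never decreases, so this forces $\mathrm{val}(\mathcal H,0)$ mistakes within $|\mathcal H|$ rounds. Hence $\mathrm{val}(\mathcal H,0)=\mathrm{LD_U}(\mathcal H)$. ∎

## B Missing Proofs from Section 5

*Proof of Lemma 12.* For $S\subseteq I$, let $N(S)=\{\Lambda(v,j):v\in S,\ j\in[\Delta_0]\}$.

**Expansion.** We first show that, with the stated probability, $|N(S)|\ge2|S|$ for all $S$ with $|S|\le2s$. Choose an absolute integer constant $b$ with $|I|R^2\le n^b$, and let $\Delta_0=4(b+1)$. For $i\le2s$ we have $2i/R\le4/\sqrt n\le n^{-1/4}$. If a set of size $i$ fails, its neighbors lie in some set of size $2i$. So the probability of failure is at most
$$\sum_{i=1}^{2s}|I|^iR^{2i}\left(\frac{2i}R\right)^{\Delta_0i}\le\sum_{i\ge1}n^{-i}\le\frac2n.$$

**Online matching.** We now show that expansion implies that $\Lambda$ is good, following [FFP88]. Let $U\subseteq[R]$ be the set of values used so far. We maintain the invariant that
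$$\delta(S):=|N(S)\setminus U|-|S|\ge0$$
for every set $S$ of at most $2s$ elements that have not yet arrived. It holds initially. Call such a set *tight* if $\delta(S)=0$.

Suppose that $v$ arrives while $|U|<s$. A tight set satisfies $2|S|-|U|\le|S|$, so it has fewer than $s$ elements. Since $\delta$ is submodular and the invariant holds, the union of two tight sets is tight. Hence the union $S^*$ of all tight sets not containing $v$ is tight.

The invariant for $S^*\cup\{v\}$ gives a neighbor $p$ of $v$ outside $U\cup N(S^*)$. Choose $j_v$ with $\Lambda(v,j_v)=p$. A tight set not containing $v$ loses no unused neighbor. Every other set of at most $2s$ remaining elements had $\delta\ge1$ and loses at most one. So the invariant is preserved. ∎
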